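# Stochastic Newton algorithms with forgetting for logistic regression: explosion, lifetime and hybrid stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the stochastic Newton algorithm for logistic regression when past information is discounted by a constant factor $1-\gamma$. This is the standard recursion of dynamic logistic regression, also known as the fading-memory extended Kalman filter and as the online natural gradient with constant rates. For bounded covariates with a bounded density, we prove that it diverges almost surely and exponentially fast. This happens for every $\gamma$ and every initialization, even when the model is exact and the parameter does not move. Under a support condition, we show that its lifetime is $\exp((\kappa+o(1))\gamma^{-1}\log(1/\gamma))$, where $e^{-\kappa}$ is the accuracy of the Bayes classifier. We then prove that a hybrid Hessian estimate, with an arbitrarily small and suitably capped share of squared residuals, is stable for every $\gamma$ and every bounded parameter path. For small $\gamma$ it tracks the parameter uniformly in time, without projection, and agrees to first order with an oracle that knows the true score and Fisher information.

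**MSC2020 subject classifications:** 62L20, 62J12, 93E11, 60F10.

**Keywords and phrases:** Stochastic Newton algorithm; dynamic logistic regression; forgetting factor; extended Kalman filter; metastability; tracking.

## 1. Introduction

The problem considered in this paper is to follow, as $n$ grows, the solution of
$$
\min_{h\in\mathbb R^d}G_{\theta_n}(h),\qquad\text{where}\qquad G_\vartheta(h)=\mathbb E\Big[\log\big(1+e^{h^T\Phi}\big)-\pi(\vartheta^T\Phi)\,h^T\Phi\Big] \tag{$\mathcal P_n$}
$$
and $\pi(x)=e^x/(1+e^x)$. This is logistic regression with a parameter that may move. The observations $(\Phi_n,Y_n)\in\mathbb R^d\times\{0,1\}$ are adapted to a filtration $(\mathcal F_n)$. The vector $\Phi_n$ is independent of $\mathcal F_{n-1}$ and distributed as $\Phi$, the unknown $\theta_n$ is $\mathcal F_{n-1}$-measurable, and
$$
\mathbb P(Y_n=1\mid\mathcal F_{n-1},\Phi_n)=\pi(\theta_n^T\Phi_n). \tag{1}
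$$
Differentiation gives
$$
\nabla G_\vartheta(h)=\mathbb E\big[(\pi(h^T\Phi)-\pi(\vartheta^T\Phi))\Phi\big],\qquad H(h):=\nabla^2G_\vartheta(h)=\mathbb E\big[\pi'(h^T\Phi)\Phi\Phi^T\big], \tag{2}
$$
so $\theta_n$ solves $(\mathcal P_n)$. Moreover,
$$
\mathbb E\big[(\pi(\theta_n^T\Phi_n)-Y_n)^2\,\big|\,\mathcal F_{n-1},\Phi_n\big]=\pi'(\theta_n^T\Phi_n). \tag{3}
$$
Since (3) holds conditionally on $\Phi_n$, the Hessian can be estimated by mixing curvatures and squared residuals in proportions that depend on the covariate. We shall need this freedom.

For a constant parameter, Bercu, Godichon-Baggioni and Portier [4] proved the convergence and efficiency of a stochastic Newton algorithm whose curvature weights are truncated from below. De Vilmarest and Wintenberger [5] obtained high-probability bounds for a truncated recursion of the same kind. Bercu, Fredes and Gbaguidi [3] replaced the truncation by a fixed mixture of the two sides of (3), which interpolates between the stochastic Newton algorithm and the online Newton step [8]. Their hybrid weights are our starting point. More recently, Li, Shao, Zhang and Zhao [11] built an efficient projection-free estimator for binary observations from two coupled recursions. All these algorithms have vanishing gains. In that regime, the experiments of [4] suggest that the safeguard serves only the proof.

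To follow a moving parameter one has to forget, and the usual way is to multiply the Hessian estimate by a factor $\rho<1$ at each step. For logistic regression this gives the recursion of McCormick, Raftery, Madigan and Burd [13], taken with a fixed forgetting factor. It is also the fading-memory extended Kalman filter, which Ollivier [15] identified with Amari's online natural gradient [1].

In linear models, tracking is well understood; see Guo, Ljung and Priouret [7] for least squares with forgetting, and Moulines, Priouret and Roueff [14] for time-varying autoregressions. In nonlinear models, the classical theory [2, 12] describes constant-gain algorithms on finite horizons, or while they stay in a compact set. Donker van Heel, Lange, van Os and van Dijk [6] give stability and error bounds for gradient filters with a fixed gain matrix, and they observe divergence in simulations when the score is not Lipschitz. Here the score is Lipschitz and bounded, but the gain matrix is estimated along the trajectory. To our knowledge, the long-time behavior of the logistic recursion with forgetting was not known.

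We show that, once the algorithm forgets, a safeguard is necessary and the hybrid term provides one. First, the plain algorithm explodes almost surely for every $\rho<1$. This is not the familiar covariance wind-up caused by poor covariates, since ours are independent and excite all directions. Second, we find the exact exponential order of the explosion time, whose constant depends only on the Bayes error. Third, we show that any positive weight on the squared residuals, capped at large logits, restores stability for every $\rho$. Finally, we obtain tracking bounds and a first-order expansion that are uniform in time.

Section 2 defines the algorithm and lists the assumptions. Section 3 states the results, and Section 4 mentions what remains open. The proofs are gathered in the appendices and use no result from [3].

## 2. A hybrid stochastic Newton algorithm with forgetting

Fix $\rho\in(0,1)$, put $\gamma=1-\rho$, and let $\alpha,\beta\ge0$ with $\alpha+\beta>0$. The initial vector $\widehat\theta_0$ and the positive definite matrix $S_0$ are arbitrary, deterministic and independent of $\gamma$. For $n\ge1$, set
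$$
x_n=\widehat\theta_{n-1}^T\Phi_n,\quad r_n=\pi(x_n)-Y_n,\quad a_n=\pi'(x_n),\quad b_n=r_n^2,\quad \beta_n=\min\big(\beta,1/|x_n|\big),
$$
and
$$
c_n=(\alpha+\beta-\beta_n)a_n+\beta_nb_n, \tag{4}
$$
$$
S_n=\rho S_{n-1}+c_n\Phi_n\Phi_n^T, \tag{5}
$$
$$
\widehat\theta_n=\widehat\theta_{n-1}-r_nS_n^{-1}\Phi_n. \tag{6}
$$
Write $P_n=(\rho S_{n-1})^{-1}$ and $q_n=\Phi_n^TP_n\Phi_n$. The Sherman–Morrison formula gives
$$
S_n^{-1}=P_n-\frac{c_n}{1+c_nq_n}P_n\Phi_n\Phi_n^TP_n,\qquad S_n^{-1}\Phi_n=\frac{P_n\Phi_n}{1+c_nq_n}, \tag{7}
$$
so one step costs $O(d^2)$ operations.

For $\beta=0$ we have $c_n=\alpha a_n$. The choice $\alpha=1$ is the plain stochastic Newton algorithm with forgetting. A general $\alpha$ gives the online natural gradient of [15, Definition 1] with Fisher decay rate $\gamma$ and learning rate $\gamma/\alpha$.

For $\beta>0$, the weight (4) equals the weight $\alpha a_n+\beta b_n$ of [3] whenever $|x_n|\le1/\beta$. The cap acts only on larger logits. By (3), it does not change the mean weight at the true parameter. Its role is to make $\widehat\theta_n^TS_n\widehat\theta_n$ bounded for every data sequence. Weights of order $1/|x|$ also appear in the quadratic bound of Jaakkola and Jordan [9], where they do not estimate the Hessian.

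**Assumption 2.1.** The matrix $\mathbb E[\Phi\Phi^T]$ is positive definite. There are constants $d_\Phi$ and $B$ such that, almost surely, $\|\Phi\|\le d_\Phi$ and $\|\theta_n\|\le B$ for all $n$.

**Assumption 2.2.** Either $\Phi=X$ or $\Phi=(1,X)$, where $X$ is a random vector of positive dimension with a bounded Lebesgue density.

**Assumption 2.3.** The vector $\Phi$ has a bounded density $f$. There are a ball $\mathbb B$ and a constant $f_0>0$ such that $f\ge f_0$ on $\varepsilon\mathbb B$ for all $0<\varepsilon\le1$.

The algorithm knows neither $d_\Phi$ nor $B$. The positive results use Assumption 2.1 only. Assumption 2.3 implies Assumption 2.2 and is needed only for the upper bound on the lifetime. It holds for the uniform law on $[0,1]^d$, which is the synthetic design of [3].

## 3. Main results

We begin with the algorithm that has no hybrid term.

**Theorem 3.1.** *Let $\beta=0$ and suppose that Assumptions 2.1 and 2.2 hold. For every $\rho\in(0,1)$, every $\alpha>0$ and every initialization, $\rho^{-n}S_n$ converges almost surely to a finite positive definite matrix, and*
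$$
\lim_{n\to\infty}\frac1n\log\|\widehat\theta_n\|=\lim_{n\to\infty}\frac1n\log G_{\theta_{n+1}}(\widehat\theta_n)=\log\frac1\rho\qquad\text{a.s.} \tag{8}
$$

*Proof.* See Appendix B.

The theorem covers a constant parameter, an exact initialization $\widehat\theta_0=\theta$, and arbitrarily small learning rates. The mechanism is the following. Large logits carry almost no curvature, so $S_n$ decays. The next classification error then causes an overshoot of the size of $S_n^{-1}$, and the logits become larger still.

For small $\gamma$, it takes a long time to enter this regime. Suppose that $\theta_n=\theta$ for all $n$. Consider the first exit time and the time of no return,
$$
\tau_\gamma=\inf\{n:\|\widehat\theta_n\|>1/\gamma\},\qquad \tau'_\gamma=\inf\{n:\|\widehat\theta_k\|>1/\gamma\ \text{ for all }k\ge n\}.
$$
Let $e_*=\mathbb E[\pi(-|\theta^T\Phi|)]$ be the Bayes error, and put $\kappa=-\log(1-e_*)$.

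**Theorem 3.2.** *Let $\beta=0$ and $\theta_n=\theta$, and suppose that Assumptions 2.1 and 2.3 hold. Then, as $\gamma\to0$,*
$$
\frac{\gamma\log\tau_\gamma}{\log(1/\gamma)}\longrightarrow\kappa\qquad\text{and}\qquad\frac{\gamma\log\tau'_\gamma}{\log(1/\gamma)}\longrightarrow\kappa\qquad\text{in probability.} \tag{9}
$$
*The lower bounds contained in (9) remain true with Assumption 2.2 in place of Assumption 2.3.*

*Proof.* See Appendix C.

On the exponential scale, the lifetime is thus the waiting time for $\gamma^{-1}\log(1/\gamma)$ consecutive observations that the Bayes rule classifies correctly. It does not depend on $\alpha$, and easier classification problems explode sooner. Over a horizon $N\to\infty$, the choice $\gamma=c\log\log N/\log N$ leads to explosion before time $N$ with probability tending to one if $c>\kappa$, and to zero if $c<\kappa$.

We now turn to the hybrid algorithm.

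**Theorem 3.3.** *Let $\beta>0$ and suppose that Assumption 2.1 holds. There is $\nu>0$, depending only on $B$ and on the law of $\Phi$, such that for every $\rho\in(0,1)$ and every $0<p\le\nu/\log(1/\rho)$,*
$$
\sup_{n\ge0}\mathbb E\Big[\|\widehat\theta_n\|^{2p}+\|S_n^{-1}\|^p\Big]<\infty. \tag{10}
$$

*Proof.* See Appendix D.

Theorems 3.1 and 3.3 give a dichotomy. Under Assumptions 2.1 and 2.2, for every forgetting factor, **the sequence $(\widehat\theta_n)$ is tight if and only if $\beta>0$.** The proofs of this statement use (1) only to bound the conditional probability of each label from below, so it also holds for misspecified models with that property. Squared residuals are known to be a poor substitute for curvature far from the optimum [10]. Here this discrepancy is what prevents the explosion.

To describe the accuracy of the algorithm, let $\bar\theta_0=\theta_0^*=\theta_1$ and
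$$
\bar\theta_n=\rho\bar\theta_{n-1}+\gamma\theta_n,\qquad \theta^*_n=\rho\theta^*_{n-1}+\gamma\Big(\theta_n+H(\theta_n)^{-1}\big(Y_n-\pi(\theta_n^T\Phi_n)\big)\Phi_n\Big).
$$
The oracle $\theta_n^*$ averages one-observation estimators built from the true score and the true Fisher information. We measure the motion of the parameter by
$$
\omega_q=\sup_{n\ge0}\|\theta_{n+1}-\bar\theta_n\|_{L^q}.
$$

**Theorem 3.4.** *Let $\beta>0$ and $\alpha+\beta=1$, and suppose that Assumption 2.1 holds. There are constants $\gamma_0,C>0$, depending on the path $(\theta_n)$ only through $B$, such that for all $\gamma\le\gamma_0$ and all $n\ge C\gamma^{-1}\log(1/\gamma)$,*
$$
\mathbb E\|\widehat\theta_n-\theta_{n+1}\|^2+\mathbb E\|\gamma S_n-H(\theta_{n+1})\|^2\le C(\gamma+\omega_2^2), \tag{11}
$$
$$
\|\widehat\theta_n-\theta_n^*\|_{L^2}\le C(\gamma+\omega_4^2). \tag{12}
$$

**Corollary 3.5.** *In the setting of Theorem 3.4, and uniformly over the same values of $n$, the following statements hold as $\gamma\to0$.*

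*(i) If $\theta_n=\theta$, then*
$$
\mathbb E\big[G_\theta(\widehat\theta_n)\big]-G_\theta(\theta)=\frac{d\gamma}4+O(\gamma^{3/2}),\qquad \frac{\widehat\theta_n-\theta}{\sqrt\gamma}\ \xrightarrow{\ \mathcal L\ }\ \mathcal N_d\Big(0,\frac12H(\theta)^{-1}\Big).
$$

*(ii) If $\|\theta_{k+1}-\theta_k\|_{L^2}\le\delta$ for all $k$ and $\gamma=\delta^{2/3}$, then $\mathbb E\|\widehat\theta_n-\theta_{n+1}\|^2=O(\delta^{2/3})$.*

*Proof.* Both results are proved in Appendix E.

The remainder in (12) is of second order compared with the tracking error, so stability costs nothing at first order. For a constant parameter, a weaker form of stability holds without the cap, that is, for the exact weights of [3].

**Proposition 3.6.** *Let $\beta>0$ and $\theta_n=\theta$, suppose that Assumption 2.1 holds, and replace (4) by $c_n=\alpha a_n+\beta b_n$. There is a constant $C$ such that, for all small $\gamma$,*
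$$
\limsup_{n\to\infty}\frac1n\sum_{k=1}^n\mathbb E\big[\min(1,\|\widehat\theta_k-\theta\|^2)\big]\le C\gamma.
$$

*Proof.* See Appendix F.

## 4. Conclusion

With a constant forgetting factor, the plain stochastic Newton algorithm for logistic regression has a finite lifetime, and the Bayes error determines its exponential order. The hybrid idea of [3], with a cap at large logits, removes the explosion without a projection, without a known bound on the parameter, and without loss of first-order accuracy.

Three questions are not settled here. We have not proved the upper bound in (9) for models with an intercept. We have not treated discrete covariates in Theorem 3.1. Our results also do not cover filters that tune $\rho$ from the data or that forget by adding a fixed matrix to $S_n^{-1}$.

## Appendix A: Preliminary results

Assumption 2.1 is in force in all the appendices. The letters $c,C$, without index, denote positive constants that may change from line to line. They do not depend on $\gamma$ unless $\gamma$ has been fixed. Matrix norms are operator norms, and we write $L=\log(1/\gamma)$.

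We call time $n$ a *mistake* when the event $E_n=\{(2Y_n-1)x_n\le0\}$ occurs. Then
$$
|r_n|=\pi(|x_n|)\ge\tfrac12,\ \ r_nx_n\ge0\quad\text{on }E_n,\qquad |r_n|=\pi(-|x_n|)\le2a_n\quad\text{on }E_n^c. \tag{13}
$$
Given $(\mathcal F_{n-1},\Phi_n)$, each label has probability at least $\pi(-|\theta_n^T\Phi_n|)\ge p_0:=\pi(-Bd_\Phi)$, and therefore so has $E_n$. We also have, for $\|\vartheta\|\le B$,
$$
c\|h\|\le p_0\,\mathbb E|h^T\Phi|\le G_\vartheta(h)\le\log2+d_\Phi\|h\|. \tag{14}
$$

For a fixed $h$, put $V_n(h)=(\widehat\theta_n-h)^TS_n(\widehat\theta_n-h)$ and $y_n=x_n-h^T\Phi_n$. Expanding (5) and (6) gives
$$
V_n(h)=\rho V_{n-1}(h)+c_ny_n^2-2r_ny_n+r_n^2\,\Phi_n^TS_n^{-1}\Phi_n. \tag{15}
$$
This is the discounted form of the identity that underlies the regret bounds of [5, 8].

**Lemma A.1.** *Under Assumption 2.2, for every unit vector $v$, every $u\in\mathbb R^d$, every symmetric $P\succeq I_d$ and every $\varepsilon>0$,*
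$$
\mathbb P(|v^T\Phi|\le\varepsilon)\le C\varepsilon,\qquad \mathbb P(|\Phi^TP\Phi-u^T\Phi|\le\varepsilon)\le C\sqrt\varepsilon.
$$

*Proof.* The vector $X$ is bounded and has a bounded density. By Fubini's theorem, it suffices to bound the length of the sections of these events along one coordinate of $X$.

For the first bound, it is enough that some coordinate of $X$ have a coefficient bounded away from zero. This is clear if $\Phi=X$. If $\Phi=(1,X)$ and $v=(v_0,w)$, it holds when $\|w\|\ge1/(4d_\Phi)$. Otherwise $|v^T\Phi|>1/2$, and the bound is trivial.

For the second bound, the expression is a quadratic polynomial in the first coordinate of $X$, with leading coefficient at least one. Its modulus is at most $\varepsilon$ only within distance $\sqrt\varepsilon$ of one of its two complex roots. $\square$

The next lemma shows that mistakes occur in all directions, wherever the estimates are.

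**Lemma A.2.** *Let $\varepsilon>0$ and $\mu\in(0,1)$ be such that $\mathbb P(E_k,\ |v^T\Phi_k|\ge2\varepsilon\mid\mathcal F_{k-1})\ge\mu$ for all $k$ and all unit $v$. Let $\kappa'<-\log(1-\mu)$. There are $\eta>0$ and $N\ge1$ such that the event*
$$
\mathcal M(j,m)=\Big\{\text{for every unit }v,\ \text{at least }\eta m\text{ mistakes }k\in(j,j+m]\text{ satisfy }|v^T\Phi_k|\ge\varepsilon\Big\}
$$
*satisfies $\mathbb P(\mathcal M(j,m)^c\mid\mathcal F_j)\le Ne^{-\kappa'm}$ for all $j$ and $m$.*

*Proof.* Take an $(\varepsilon/d_\Phi)$-net of the unit sphere, with $N$ points. Fix $v$ in the net and $t>0$. By successive conditioning and Markov's inequality, the conditional probability of having fewer than $\eta m$ mistakes with $|v^T\Phi_k|\ge2\varepsilon$ is at most $e^{t\eta m}(1-\mu+\mu e^{-t})^m$. Choose $t$ large, then $\eta$ small, and sum over the net. $\square$

An admissible pair $(\varepsilon,\mu)$ always exists, since $v^T\Phi$ is bounded and its second moment is bounded below. If $\theta_n=\theta$ and Assumption 2.2 holds, Lemma A.1 allows $\mu=e_*-C\varepsilon$. Every $\kappa'<\kappa$ is then admissible.

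The last lemma is a quantitative version of the ODE method [2, 12]. Put $R_n=\gamma S_n$ and $z_n=(\widehat\theta_n,R_n)$. Let $z^\vartheta=(\vartheta,(\alpha+\beta)H(\vartheta))$, use the norm $\|(h,R)\|=\|h\|+\|R\|$, and define
$$
\mathcal K(A)=\{(h,R):\|h\|\le A,\ A^{-1}I_d\preceq R\preceq AI_d\}.
$$

**Lemma A.3.** *For all $A\ge1$ and $\eta>0$, there are $T,C,\delta_0>0$ with the following property. Let $\gamma\le1/2$, $m=\lceil T/\gamma\rceil$ and $j\ge0$, and let $\vartheta$ be $\mathcal F_j$-measurable with $\|\vartheta\|\le B$. There is a random variable $\xi\ge0$ with $\mathbb E[\xi^4\mid\mathcal F_j]\le C\gamma^2$ such that, with $\Delta=\xi+\gamma\sum_{k=j+1}^{j+m}\|\theta_k-\vartheta\|$,*
$$
\|z_{j+m}-z^\vartheta\|\le\eta\|z_j-z^\vartheta\|+C\Delta\qquad\text{on }\{z_j\in\mathcal K(A),\ \Delta\le\delta_0\}.
$$

*Proof.* We have $c_n=\chi(x_n,Y_n)$, where $\chi$ is positive, bounded and Lipschitz in $x$. Let $\Gamma_\vartheta(h)$ be the mean of $\chi(h^T\Phi,Y)\Phi\Phi^T$ in the model with parameter $\vartheta$. By (3), $\Gamma_\vartheta(\vartheta)=(\alpha+\beta)H(\vartheta)$. Consider the differential equation
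$$
\dot z=F_\vartheta(z),\qquad F_\vartheta(h,R)=\big(-R^{-1}\nabla G_\vartheta(h),\ \Gamma_\vartheta(h)-R\big),\qquad z(0)\in\mathcal K(A).
$$
The function $G_\vartheta(h(t))$ is nonincreasing, so by (14) $h(t)$ stays in a fixed ball, which we choose to contain $\vartheta$. On this ball, $\Gamma_\vartheta$ and $H$ lie between $cI_d$ and $CI_d$. Since
$$
R(t)=e^{-t}R(0)+\int_0^te^{s-t}\,\Gamma_\vartheta(h(s))\,ds,
$$
the solution is global and stays in a fixed set $\mathcal K(A')$. Strong convexity on the ball makes $G_\vartheta(h(t))-G_\vartheta(\vartheta)$ decay exponentially. Together with the formula for $R(t)$, this gives $\|z(t)-z^\vartheta\|\le Ce^{-ct}\|z(0)-z^\vartheta\|$. Choose $T$ such that $Ce^{-cT}\le\eta$.

Equations (5) and (6) read $R_k=R_{k-1}+\gamma(c_k\Phi_k\Phi_k^T-R_{k-1})$ and $\widehat\theta_k=\widehat\theta_{k-1}-\gamma r_kR_k^{-1}\Phi_k$. When $z_{k-1}\in\mathcal K(2A')$, we have $R_k^{-1}-R_{k-1}^{-1}=O(\gamma)$. The map $(\vartheta,z)\mapsto F_\vartheta(z)$ is Lipschitz on that set, so
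$$
z_k=z_{k-1}+\gamma F_\vartheta(z_{k-1})+\gamma\zeta_k+O\big(\gamma^2+\gamma\|\theta_k-\vartheta\|\big).
$$
Here $(\zeta_k)$ is a bounded martingale difference sequence, set to zero when $z_{k-1}\notin\mathcal K(2A')$. Put
$$
\xi=\gamma+\gamma\max_{l\le m}\|\zeta_{j+1}+\dots+\zeta_{j+l}\|.
$$
Burkholder's inequality gives the bound on its fourth moment. Start the differential equation at $z(0)=z_j$. By the discrete Gronwall lemma, $\|z_{j+l}-z(\gamma l)\|\le C\Delta$ for $l\le m$, up to and including the first exit from $\mathcal K(2A')$. If $\Delta\le\delta_0$ with $\delta_0$ small, no exit occurs. Taking $l=m$ ends the proof. $\square$

## Appendix B: Proof of Theorem 3.1

In this appendix and the next, $\beta=0$. Hence $c_n\le\alpha e^{-|x_n|}$, and
$$
\lambda_{\max}(S_n)\le\Lambda/\gamma,\qquad\text{where }\Lambda=\max\big(\lambda_{\max}(S_0),\alpha d_\Phi^2/4\big). \tag{16}
$$
Let $v_n$ be an $\mathcal F_{n-1}$-measurable unit eigenvector for the largest eigenvalue of $P_n$. We have $\|P_n\Phi_n\|^2\le\|P_n\|q_n$ and $q_n\ge\|P_n\|(v_n^T\Phi_n)^2$. Therefore (7) gives
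$$
\|\widehat\theta_n-\widehat\theta_{n-1}\|\le\frac{|r_n|}{\alpha a_n}\frac{\|P_n\Phi_n\|}{q_n}\le\frac{|r_n|}{\alpha a_n\,|v_n^T\Phi_n|}. \tag{17}
$$
The ratio $|r_n|/a_n$ is at most $2$ on $E_n^c$, and at most $1+e^{|x_n|}$ in all cases. On $E_n$, equations (7) and (13) give
$$
|\widehat\theta_n^T\Phi_n|=\big||x_n|-J_n\big|,\qquad J_n=\frac{\pi(|x_n|)\,q_n}{1+c_nq_n},\qquad 0\le q_n-J_n\le e^{-|x_n|}(q_n+\alpha q_n^2). \tag{18}
$$

Define the decreasing family of sets
$$
\mathcal D(s)=\{(h,S):\|h\|\ge s^8,\ \lambda_{\max}(S)\le s^{-16}\}.
$$

**Lemma B.1.** *Under Assumption 2.2, there are constants $s_*\ge1$ and $C$, independent of $\gamma$, with the following property. Let $s\ge s_*$ with $s^6\ge4L$, and let $j$ be a stopping time. On the event $\{j<\infty,\ (\widehat\theta_j,S_j)\in\mathcal D(s)\}$, with conditional probability at least $\exp(-C/(\gamma s))$, both statements below hold.*

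*(i) For all $n\ge1$, $\|\widehat\theta_{j+n}\|\ge s^8/2$ and $|x_{j+n}|\ge(\gamma n/66)^6/2$.*

*(ii) For every $t\ge s$, the algorithm visits $\mathcal D(t)$ between times $j$ and $j+66t/\gamma$.*

*Proof.* Consider a block of $\lceil s\rceil\le2s$ steps that starts in $\mathcal D(s)$. Call it *good* if it contains a mistake and each of its steps satisfies
$$
|x_k|\ge s^{-2}\|\widehat\theta_{k-1}\|,\qquad |v_k^T\Phi_k|\ge s^{-2},\qquad \big|q_k-|x_k|\big|\ge s^{-4}\lambda_{\min}(P_k). \tag{19}
$$
By Lemma A.1, each inequality fails with conditional probability at most $Cs^{-2}$. For the third one, take $P=P_k/\lambda_{\min}(P_k)$ and $u=\pm\widehat\theta_{k-1}/\lambda_{\min}(P_k)$. The block is therefore good with conditional probability at least $1-C/s$.

We show by induction that $\|\widehat\theta_k\|\ge s^8/2$ and $\lambda_{\max}(S_k)\le s^{-16}$ throughout a good block, if $s_*$ is large enough. Assume this up to time $k-1$. Then $|x_k|\ge s^6/2$. Since $s^6\ge4L$,
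$$
c_k\|\Phi_k\|^2\le\alpha d_\Phi^2\,\gamma\, e^{-s^6/4}\le\gamma s^{-16}/2,
$$
and so
$$
\lambda_{\max}(S_k)\le(1-\gamma/2)s^{-16}. \tag{20}
$$

If $k$ is not a mistake, (17) bounds the step by $2s^2/\alpha$. The total length of such steps in the block is at most $4s^3/\alpha\le s^8/2$.

If $k$ is a mistake, put $W=4(|x_k|+s^{10})$. For $s_*$ large we have $W\le|x_k|^2$, hence $c_kW\le1$ and $e^{-|x_k|}(W+\alpha W^2)\le1$. There are two cases.

- If $q_k\ge W$, then $J_k\ge\frac12(q_k^{-1}+c_k)^{-1}\ge W/4=|x_k|+s^{10}$.
- If $q_k<W$, then $|q_k-J_k|\le1$ by (18). As $\lambda_{\min}(P_k)\ge s^{16}$, (19) gives $\big||x_k|-J_k\big|\ge s^{12}-1\ge s^{10}$.

In both cases, (18) shows that $\|\widehat\theta_k\|\ge s^{10}/d_\Phi\ge3s^8$. The norm of the estimate is thus at least $s^8/2$ before the first mistake of the block, and at least $2s^8$ from then on. This closes the induction.

We have $(1+\gamma/32)^8\le2$ and $(1+\gamma/32)^{-16}\ge1-\gamma/2$. By (20), a good block therefore ends in $\mathcal D((1+\gamma/32)s)$. Repeat the argument at the levels $s_i=(1+\gamma/32)^is$, $i\ge0$. All the blocks are good with conditional probability at least
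$$
\prod_{i\ge0}(1-C/s_i)\ge\exp\Big(-2C\sum_{i\ge0}s_i^{-1}\Big)\ge\exp\big(-66C/(\gamma s)\big).
$$
Block $i$ ends at most $64s_{i+1}/\gamma\le66s_i/\gamma$ steps after time $j$. During that block, $\|\widehat\theta_k\|\ge s_i^8/2$ and $|x_k|\ge s_i^6/2$. Statements (i) and (ii) follow. $\square$

We now prove the theorem. Fix $\gamma$, and fix $s$ as in Lemma B.1.

**Step 1: from a large estimate to $\mathcal D(s)$.** Choose $K$ with $\rho^K\Lambda/\gamma\le s^{-16}/2$. Choose $\varepsilon>0$ such that $\mathbb P(|v^T\Phi|\le\varepsilon)\le1/4$ for all unit $v$. Suppose that $\|\widehat\theta_j\|\ge M$, where $M\ge4K/(\alpha\varepsilon)$.

With conditional probability at least $(p_0/2)^K$, the next $K$ steps contain no mistake and satisfy $|x_k|\ge\varepsilon\|\widehat\theta_{k-1}\|$ and $|v_k^T\Phi_k|\ge\varepsilon$. Indeed, by (17), the norm of the estimate stays above $M/2$ along such steps, so $x_k\neq0$ and one of the two labels avoids a mistake. On this event, (16) gives
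$$
\lambda_{\max}(S_{j+K})\le s^{-16}/2+K\alpha d_\Phi^2e^{-\varepsilon M/2}.
$$
We fix $M$ so large that the state at time $j+K$ then lies in $\mathcal D(s)$.

**Step 2: reaching a large estimate.** Let $\varphi\ne0$ be a point in the support of $\Phi$, and put $2\delta=\gamma\,\pi(-Md_\Phi)\|\varphi\|^2/(4\Lambda)$. Consider a step such that
$$
Y_k=1,\qquad\|\Phi_k-\varphi\|\le\min\big(\|\varphi\|/2,\ \delta/(2M)\big).
$$
This event has conditional probability bounded away from zero. If $\|\widehat\theta_{k-1}\|<M$, then
$$
(\widehat\theta_k-\widehat\theta_{k-1})^T\Phi_k=\pi(-x_k)\,\Phi_k^TS_k^{-1}\Phi_k\ge2\delta.
$$
If also $\|\widehat\theta_k\|<M$, it follows that $(\widehat\theta_k-\widehat\theta_{k-1})^T\varphi\ge\delta$. A run of more than $2M\|\varphi\|/\delta$ such steps must therefore bring the norm of the estimate to at least $M$.

**Step 3: explosion is certain.** Let $\Omega_\infty=\{\liminf_n|x_n|/n^6>0\}$. By Steps 1 and 2 and Lemma B.1, there is $c>0$ such that $\mathbb P(\Omega_\infty\mid\mathcal F_j)\ge c$ for every $j$. Lévy's zero-one law gives $\mathbb P(\Omega_\infty)=1$. Consequently
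$$
\rho^{-n}S_n=S_0+\sum_{k=1}^n\rho^{-k}c_k\Phi_k\Phi_k^T
$$
increases almost surely to a finite matrix $S_\infty$.

**Step 4: the rate.** Since $S_n\succeq\rho^nS_0$, both $q_n$ and $\|\widehat\theta_n\|$ are $O(\rho^{-n})$. On $\Omega_\infty$, the steps that are not mistakes have length $O(e^{-|x_k|}\rho^{-k})$, which is summable. Along the mistakes, $q_k-J_k\to0$ by (18). By Lemma A.1 and the Borel–Cantelli lemma, almost surely for all large $k$,
$$
\big|q_k-|x_k|\big|\ge k^{-4}\lambda_{\min}(P_k)\ge k^{-4}\rho^{-k}/\|S_\infty\|.
$$
At every late mistake $k$, (18) therefore gives $\|\widehat\theta_k\|\ge k^{-4}\rho^{-k}/(2d_\Phi\|S_\infty\|)$. By the Borel–Cantelli lemma again, for $C$ large, the interval $(n-C\log n,n]$ contains a mistake for all large $n$. Using the last mistake up to time $n$, we obtain $\log\|\widehat\theta_n\|=n\log(1/\rho)+O(\log n)$ almost surely. Together with (14), this proves (8). $\square$

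## Appendix C: Proof of Theorem 3.2

Here $\theta_n=\theta$, so $(\widehat\theta_n,S_n)$ is a homogeneous Markov chain. Throughout, $\gamma$ is small.

### The lower bound

**Lemma C.1.** *Suppose that Assumption 2.2 holds, and fix $\sigma,A_0>0$ and $0<\kappa'<\kappa$. There is a constant $A$ such that the following statements hold as $\gamma\to0$, uniformly over initial states with $\|\widehat\theta_0\|\le A_0$ and $\lambda_{\min}(S_0)\ge8\sigma$.*

*(i) With probability tending to one, $\|\widehat\theta_n\|\le A\gamma^{-1/2}$ for all $n\le e^{\kappa'L/\gamma}$.*

*(ii) Uniformly in $1/\gamma\le n\le e^{\kappa'L/\gamma}$, $\ \mathbb P\big(\|\widehat\theta_n\|\le A,\ \lambda_{\min}(\gamma S_n)\ge1/A\big)\to1$.*

*Proof.* Let $\tau=\inf\{n:\lambda_{\min}(S_n)<\sigma\}$ and $V_n=V_n(\widehat\theta_0)$, so that $V_0=0$. For $k\le\tau$ we have $\lambda_{\min}(S_k)\ge\sigma/2$. The functions $(1+x^2)\pi'(x)$ and $|x|\pi(-|x|)$ are bounded. Hence (13) and (15) give
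$$
V_k\le\rho V_{k-1}+C_0-|x_k|\mathbf 1_{E_k},\qquad\text{and so}\qquad V_k\le C_0/\gamma\qquad(k\le\tau), \tag{21}
$$
for a constant $C_0$. In particular, $\|\widehat\theta_k\|\le A\gamma^{-1/2}$ for $k\le\tau$ if $A$ is large.

Choose $\kappa''<\kappa$ and $\delta\in(0,1)$ with $(1-\delta)\kappa''>\kappa'$, and apply Lemma A.2 with the exponent $\kappa''$. Let $m\ge1/\gamma$ and $j+m\le\tau$. Summing (21), we find
$$
\sum_{k=j+1}^{j+m}|x_k|\mathbf 1_{E_k}\le2C_0m.
$$
So at most $\eta m/2$ mistakes in this window have $|x_k|>4C_0/\eta$, and all the other mistakes have $c_k\ge c$. It follows that
$$
\lambda_{\min}(S_{j+m})\ge c\,m\rho^m\qquad\text{on }\mathcal M(j,m)\cap\{j+m\le\tau\}. \tag{22}
$$

Put $m_0=\lceil1/\gamma\rceil$ and $m_1=\lfloor(1-\delta)L/\gamma\rfloor$. Since $\rho^{m_0}\ge1/8$, we have $\tau>m_0$. For $m_0\le m\le m_1$, the right-hand side of (22) is at least $c\gamma^{-\delta}>\sigma$. Thus $\{\tau=n\}\subset\mathcal M(n-m,m)^c$ with $m=\min(n,m_1)$, and
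$$
\mathbb P\big(\tau\le e^{\kappa'L/\gamma}\big)\le N\sum_{m\ge m_0}e^{-\kappa''m}+Ne^{\kappa'L/\gamma-\kappa''m_1}\longrightarrow0.
$$
This proves (i). For (ii), apply (22) with $m=m_0$ and $j=n-m_0$, and then use $\|\widehat\theta_n-\widehat\theta_0\|^2\le V_n/\lambda_{\min}(S_n)$. $\square$

By part (i), for every $\kappa'<\kappa$ we have $\tau'_\gamma\ge\tau_\gamma>e^{\kappa'L/\gamma}$ with probability tending to one. This gives the lower bounds in (9).

### The upper bound

Fix $\delta>0$ and put $s=L^{1/5}$. We claim that, for small $\gamma$ and from every state with $\lambda_{\max}(S)\le\Lambda/\gamma$,
$$
\mathbb P\big(\text{the chain visits }\mathcal D(s)\text{ within }\gamma^{-2}\text{ steps}\big)\ge e^{-(\kappa+\delta)L/\gamma}. \tag{23}
$$
We construct a route in three stages, joined by the strong Markov property. The first two stages have probability at least $e^{-o(L/\gamma)}$, uniformly in the starting state.

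**Stage 1: reduction to $\|\widehat\theta_0\|\le L^2$.** Let $m=\lceil2L/\gamma\rceil$. By Lemma A.1, with probability at least $(1-CL^{-1/2})^m=e^{-o(L/\gamma)}$, we have $|x_k|\ge L^{-1/2}\|\widehat\theta_{k-1}\|$ for all $k\le m$. On this event, suppose that $\|\widehat\theta_k\|>L^2$ for all $0\le k\le m$. Then
$$
\lambda_{\max}(S_m)\le\Lambda\gamma+C\gamma^{-1}e^{-L^{3/2}}\le s^{-16},
$$
and the chain is in $\mathcal D(s)$ at time $m$. So the chain hits either $\mathcal D(s)$ or the set $\{\|h\|\le L^2\}$. It remains to treat a starting state with $\|\widehat\theta_0\|\le L^2$.

**Stage 2: alignment with the Bayes direction.** Let $u$ be a unit vector such that $\theta=\|\theta\|u$. Let $\mathbb Q$ be the law under which the observations are independent and
$$
\Phi_k=L^{-2}\Psi_k,\qquad\Psi_k\text{ is uniform on }\mathbb B,\qquad\mathbb Q(Y_k=1\mid\Psi_k)=\pi(u^T\Psi_k).
$$
By Assumption 2.3, every event $\mathcal E$ that depends on the first $n$ observations satisfies
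$$
\mathbb P(\mathcal E)\ge(CL^{2d})^{-n}\,\mathbb Q(\mathcal E). \tag{24}
$$
The pair $(\widehat\theta'_k,S'_k)=(L^{-2}\widehat\theta_k,L^4S_k)$ is exactly the algorithm run on the data $(\Psi_k,Y_k)$. Under $\mathbb Q$, these data follow a logistic model with parameter $u$, which does not depend on $\gamma$ and satisfies Assumptions 2.1 and 2.2. Moreover,
$$
\|\widehat\theta_0'\|\le1,\qquad\lambda_{\max}(S_k')\le C(1+\rho^kL^4)/\gamma. \tag{25}
$$

For a small enough $c>0$, the following event has $\mathbb Q$-probability at least $1/2$:
$$
|v_k^T\Psi_k|\ge c\ \text{ for all }k\le d,\qquad\sum_{k\le d}\Psi_k\Psi_k^T\succeq cI_d.
$$
On this event, (17) shows inductively that $\|\widehat\theta_k'\|\le A_0$ for $k\le d$, where $A_0$ is a constant. The first $d$ weights are then bounded below, so $\lambda_{\min}(S_d')\ge8\sigma$ for a constant $\sigma>0$.

Run $\lceil4\gamma^{-1}\log L\rceil$ further steps. By Lemma C.1(ii) and (25), the pair $(\widehat\theta',\gamma S')$ then lies in a fixed set $\mathcal K(A)$, with conditional $\mathbb Q$-probability tending to one.

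Let $\delta_1\in(0,1/4]$ be small. Apply Lemma A.3 with $\vartheta=u$ and $\eta$ small enough. After $O(1/\gamma)$ more steps, the pair is within $\delta_1$ of the equilibrium $z^u$ of the model $\mathbb Q$, again with conditional probability tending to one. In the original coordinates, this gives
$$
\|L^{-2}\widehat\theta_n-u\|\le\delta_1,\qquad cL^{-4}I_d\preceq\gamma S_n\preceq CL^{-4}I_d, \tag{26}
$$
at a deterministic time $n=O(\gamma^{-1}\log L)$. The event (26) has $\mathbb Q$-probability at least $1/4$. By (24), its $\mathbb P$-probability is at least $\exp(-C(\log L)^2/\gamma)=e^{-o(L/\gamma)}$.

**Stage 3: a separable stretch.** Start from a state satisfying (26), and let $m=\lceil L/\gamma\rceil$. We have $\mathbb P((2Y_k-1)u^T\Phi_k>0)=1-e_*$. By Lemma A.1, with probability at least $(1-e_*-C\delta_1)^m$, the next $m$ observations all satisfy
$$
(2Y_k-1)u^T\Phi_k\ge3d_\Phi\delta_1.
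$$
This constant $C$ does not depend on $\delta_1$.

On this event, as long as $\|L^{-2}\widehat\theta_{k-1}-u\|\le2\delta_1$, we have $(2Y_k-1)x_k\ge d_\Phi\delta_1L^2$. Then $|r_k|$ and $a_k$ are at most $e^{-d_\Phi\delta_1L^2}$, which is smaller than any power of $\gamma$. Throughout the stretch, (26) gives $\lambda_{\min}(S_k)\ge cL^{-4}$. The total displacement is therefore $o(1)$, and the condition on $\widehat\theta_{k-1}$ persists for all $m$ steps. At the end,
$$
\|\widehat\theta\|\ge L^2/2\ge s^8,\qquad\lambda_{\max}(S)\le CL^{-4}\le s^{-16}.
$$
The three stages take $O(L/\gamma)$ steps in all. Choosing $\delta_1$ small in terms of $\delta$ proves (23).

**End of the proof.** Since $s^6=L^{6/5}\ge4L$, Lemma B.1 applies. By its part (ii) and (23), from every state satisfying (16) the chain visits $\mathcal D(\gamma^{-2})$ within $\gamma^{-4}$ steps, with probability at least $e^{-(\kappa+2\delta)L/\gamma}$. Repeated trials show that the first visit occurs before time $e^{(\kappa+3\delta)L/\gamma}$, with probability tending to one.

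At that visit, apply Lemma B.1(i) with the level $\gamma^{-2}$. With conditional probability at least $e^{-C\gamma}$, the norm of the estimate stays above $\gamma^{-16}/2>1/\gamma$ forever. Hence $\mathbb P(\tau'_\gamma\le e^{(\kappa+3\delta)L/\gamma})\to1$. As $\delta$ is arbitrary, (9) follows. $\square$

## Appendix D: Proof of Theorem 3.3

**Step 1: a bound valid for all data.** By (7), $\Phi_n^TS_n^{-1}\Phi_n\le1/c_n$. Hence (15) with $h=0$ gives
$$
V_n(0)\le\rho V_{n-1}(0)+(c_nx_n-r_n)^2/c_n.
$$
We check that the last term is bounded. Write $t=|x_n|$. For $t\le2/\beta$, this follows from the continuity and positivity of the weight. For $t>2/\beta$,
$$
c_n=(\alpha+\beta-1/t)a_n+r_n^2/t\ge\beta a_n/2.
$$
On $E_n$ we have $r_n^2-|r_n|=-a_n$, so
$$
|c_nx_n-r_n|=\big|c_nt-|r_n|\big|=\big|(\alpha+\beta)t-2\big|\,a_n.
$$
This cancellation is the reason for the cap. On $E_n^c$, (13) gives $|c_nx_n-r_n|\le((\alpha+\beta)t+4)a_n$. In both cases the term is at most $2((\alpha+\beta)t+4)^2e^{-t}/\beta$, which is bounded.

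Consequently $\gamma V_n(0)\le C$. Put $U_n=\max(1,\|R_n^{-1}\|)$. We have shown the first of the following inequalities, and the second comes from (5):
$$
\|\widehat\theta_n\|^2\le CU_n,\qquad U_{n+1}\le U_n/\rho. \tag{27}
$$
By (13) and (27),
$$
c_k\ge\beta_k/4\ge c\,U_{k-1}^{-1/2}\qquad\text{on }E_k. \tag{28}
$$

**Step 2: recovery of the Hessian estimate.** By Lemma A.2, there are $N$ and $\nu>0$ such that $\mathbb P(\mathcal M(j,m)^c\mid\mathcal F_j)\le Ne^{-2\nu m}$. Choose $m_*\ge1$ with $Ne^{-\nu m_*}\le1/4$, and put $m=\lceil m_*/\gamma\rceil$. On $\mathcal M(j,m)$, (27) and (28) give
$$
\lambda_{\min}(R_{j+m})\ge\gamma\rho^m\cdot\eta m\varepsilon^2\cdot c\rho^{m/2}U_j^{-1/2}.
$$
Since $\gamma m\ge1$, there is a constant $C_1\ge1$ such that
$$
U_{j+m}\le C_1\rho^{-3m/2}U_j^{1/2}\qquad\text{on }\mathcal M(j,m). \tag{29}
$$

Let $p\le\nu/\log(1/\rho)$, and set
$$
A=\big(4^{1/p}C_1\rho^{-3m/2}\big)^2,\qquad W_n=U_n^p\,\mathbf 1_{\{U_n>A\}}.
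$$
On $\mathcal M(j,m)$, (29) reads $U_{j+m}\le4^{-1/p}(AU_j)^{1/2}$. Distinguishing the cases $U_j\le A$ and $U_j>A$, we get $W_{j+m}\le W_j/4$. Outside this event, $W_{j+m}\le\rho^{-mp}U_j^p\le e^{\nu m}(W_j+A^p)$. Therefore
$$
\mathbb E[W_{j+m}\mid\mathcal F_j]\le\tfrac12W_j+NA^pe^{-\nu m}.
$$
Iterating this inequality, we find
$$
\mathbb E[W_n]\le2^{-\lfloor n/m\rfloor}(\rho^{-m}U_0)^p+2NA^pe^{-\nu/\gamma}. \tag{30}
$$
Thus $\sup_n\mathbb E[U_n^p]<\infty$. Since $\|S_n^{-1}\|\le\gamma U_n$, (10) follows from (27). $\square$

We record a consequence for later use. For small $\gamma$ we may take $p=4$. Then $\rho^{-m}$ and $A$ are bounded uniformly in $\gamma$, and $U_0\le C/\gamma$. By (30), there is a constant $A_*$ such that $U_n^*=U_n\mathbf 1_{\{U_n>A_*\}}$ satisfies
$$
\|U_n^*\|_{L^4}\le\gamma\qquad\text{for all }n\ge CL/\gamma. \tag{31}
$$

## Appendix E: Proofs of Theorem 3.4 and Corollary 3.5

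**Step 1: the tracking error.** We always have $\|R_n\|\le C$. By (27), $z_n$ lies in a fixed set $\mathcal K(A)$ whenever $U_n\le A_*$. Also, $Z_n=\|z_n-z^{\bar\theta_n}\|$ satisfies $Z_n\le CU_n^{1/2}$.

Apply Lemma A.3 with $\eta=1/2$ and $\vartheta=\bar\theta_j$, and let $m$ now denote the block length of that lemma. Let $q\in\{2,4\}$. Since $\bar\theta_k-\bar\theta_{k-1}=\gamma(\theta_k-\bar\theta_{k-1})$,
$$
\|\bar\theta_k-\bar\theta_j\|_{L^q}+\|\theta_k-\bar\theta_j\|_{L^q}\le C\omega_q\qquad(j<k\le j+m).
$$
Hence $\|\Delta\|_{L^q}\le C(\sqrt\gamma+\omega_q)$.

On $\{U_j\le A_*,\ \Delta\le\delta_0\}$, we use Lemma A.3 and the fact that $\vartheta\mapsto z^\vartheta$ is Lipschitz. On the complement, we use $Z_{j+m}\le C(1+U^*_{j+m})$ and $1\le U_j^*+\Delta/\delta_0$. In both cases,
$$
Z_{j+m}\le\tfrac12Z_j+C\big(\Delta+\|\bar\theta_{j+m}-\bar\theta_j\|+U_j^*+U_{j+m}^*\big).
$$
Take $L^q$ norms and iterate from the time given by (31), after which $\|Z_j\|_{L^q}\le C$. After $O(L)$ blocks, $\|Z_n\|_{L^q}\le C(\sqrt\gamma+\omega_q)$. By the definition of $\omega_q$, the variable $D_n=\|z_{n-1}-z^{\theta_n}\|$ then satisfies
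$$
\|D_n\|_{L^q}\le C(\sqrt\gamma+\omega_q)\qquad\text{for all }n\ge CL/\gamma. \tag{32}
$$
The case $q=2$ is (11).

**Step 2: the expansion.** Write $H_n=H(\theta_n)$ and
$$
g_n=r_n\Phi_n,\qquad g_n^*=(\pi(\theta_n^T\Phi_n)-Y_n)\Phi_n,\qquad\bar g_n=\mathbb E[g_n\mid\mathcal F_{n-1}]=\nabla G_{\theta_n}(\widehat\theta_{n-1}).
$$
The difference $e_n=\widehat\theta_n-\theta_n^*$ satisfies $e_n=\rho e_{n-1}+\gamma(u_n+w_n)$, where
$$
u_n=\widehat\theta_{n-1}-\theta_n-R_{n-1}^{-1}\bar g_n+(R_{n-1}^{-1}-R_n^{-1})g_n,
$$
$$
w_n=(H_n^{-1}-R_{n-1}^{-1})g_n^*-R_{n-1}^{-1}(g_n-g_n^*-\bar g_n).
$$
The sequence $(w_n)$ is a martingale difference sequence. As $\pi$ and $H$ are Lipschitz,
$$
\|\bar g_n-R_{n-1}(\widehat\theta_{n-1}-\theta_n)\|\le CD_n^2,\qquad\|g_n-g_n^*\|+\|\bar g_n\|\le CD_n.
$$
Furthermore, $\|R_n-R_{n-1}\|\le C\gamma$ and (27) give
$$
\|R_n^{-1}-R_{n-1}^{-1}\|\le C\gamma U_{n-1}^2. \tag{33}
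$$
Thus $\|u_n\|\le CU_{n-1}D_n^2+C\gamma U_{n-1}^2$ and $\|w_n\|\le CU_{n-1}D_n$. Since $D_n^2\le CU_{n-1}$, these bounds imply
$$
\|u_n\|\le C\big(D_n^2+\gamma+(U_{n-1}^*)^2\big),\qquad\|w_n\|\le C\big(D_n+(U^*_{n-1})^2\big).
$$

Let $j=\lceil CL/\gamma\rceil$, with $C$ large enough for (31) and (32). The oracle is bounded, so $\|e_j\|_{L^2}\le C$. The $w_k$ are orthogonal and $\gamma^2\sum_{l\ge0}\rho^{2l}\le\gamma$. Therefore, for $n\ge j$,
$$
\|e_n\|_{L^2}\le C\rho^{n-j}+\sup_{k>j}\|u_k\|_{L^2}+\sqrt\gamma\,\sup_{k>j}\|w_k\|_{L^2}\le C\rho^{n-j}+C(\gamma+\omega_4^2).
$$
This gives (12) as soon as $n\ge j+L/\gamma$.

**Step 3: the corollary.** If $\theta_n=\theta$, then $\omega_2=\omega_4=0$ and
$$
\theta_n^*-\theta=-\gamma\sum_{k=1}^n\rho^{n-k}H(\theta)^{-1}g_k^*.
$$
The vectors $g_k^*$ are independent, bounded and centered, with covariance $H(\theta)$ by (3). The sum therefore has covariance
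$$
\frac{\gamma(1-\rho^{2n})}{2-\gamma}H(\theta)^{-1}=\frac\gamma2H(\theta)^{-1}+O(\gamma^2).
$$
Lindeberg's theorem and (12) give the normal limit. By Taylor's formula, the excess risk equals $\frac12(\widehat\theta_n-\theta)^TH(\theta)(\widehat\theta_n-\theta)+O(\|\widehat\theta_n-\theta\|^3)$. By (12), the quadratic term has mean $d\gamma/4+O(\gamma^{3/2})$. By (32) with $q=4$, the remainder has mean $O(\gamma^{3/2})$. This proves (i).

For (ii), the identity $\theta_{n+1}-\bar\theta_n=(\theta_{n+1}-\theta_n)+\rho(\theta_n-\bar\theta_{n-1})$ gives $\omega_2\le\delta/\gamma$, and we conclude with (11). $\square$

## Appendix F: Proof of Proposition 3.6

Without the cap, $c_k\ge\beta/4$ at every mistake, so (28) holds trivially. Step 2 of Appendix D bounds $U_n$ using only (28) and the inequality $U_{n+1}\le U_n/\rho$. Hence (31) remains valid, and so do (33) and the bound $\|R_n\|\le C$.

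The gradient and the Hessian of $G_\theta$ are bounded. Taylor's formula and (33) therefore give
$$
\mathbb E[G_\theta(\widehat\theta_n)\mid\mathcal F_{n-1}]\le G_\theta(\widehat\theta_{n-1})-c\gamma\|\nabla G_\theta(\widehat\theta_{n-1})\|^2+C\gamma^2U_{n-1}^2.
$$
Since $G_\theta$ is convex, and strongly convex near $\theta$, we have $\|\nabla G_\theta(h)\|\ge c\min(1,\|h-\theta\|)$. Take expectations and sum over time. The result follows from $G_\theta\ge0$ and $\limsup_n\mathbb E[U_n^2]\le C$. $\square$

## References

[1] S. Amari. Natural gradient works efficiently in learning. *Neural Computation* 10 (1998), 251–276.

[2] A. Benveniste, M. Métivier and P. Priouret. *Adaptive Algorithms and Stochastic Approximations.* Springer, 1990.

[3] B. Bercu, L. Fredes and E. Gbaguidi. An hybrid stochastic Newton algorithm for logistic regression. arXiv:2512.01790, 2025.

[4] B. Bercu, A. Godichon-Baggioni and B. Portier. An efficient stochastic Newton algorithm for parameter estimation in logistic regressions. *SIAM J. Control Optim.* 58 (2020), 348–367.

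[5] J. de Vilmarest and O. Wintenberger. Stochastic online optimization using Kalman recursion. *J. Mach. Learn. Res.* 22 (2021).

[6] S. Donker van Heel, R.-J. Lange, B. van Os and D. van Dijk. Gradient-based filtering under misspecification: Stability and error bounds. arXiv:2502.05021, version of May 2026.

[7] L. Guo, L. Ljung and P. Priouret. Performance analysis of the forgetting factor RLS algorithm. *Int. J. Adapt. Control Signal Process.* 7 (1993), 525–537.

[8] E. Hazan, A. Agarwal and S. Kale. Logarithmic regret algorithms for online convex optimization. *Machine Learning* 69 (2007), 169–192.

[9] T. Jaakkola and M. Jordan. Bayesian parameter estimation via variational methods. *Statistics and Computing* 10 (2000), 25–37.

[10] F. Kunstner, L. Balles and P. Hennig. Limitations of the empirical Fisher approximation for natural gradient descent. *Advances in Neural Information Processing Systems* 32 (2019).

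[11] X. Li, M. Shao, J.-F. Zhang and Y. Zhao. Asymptotically efficient projection-free recursive identification with binary-valued observations. arXiv:2612.22214, 2026.

[12] L. Ljung and T. Söderström. *Theory and Practice of Recursive Identification.* MIT Press, 1983.

[13] T. H. McCormick, A. E. Raftery, D. Madigan and R. S. Burd. Dynamic logistic regression and dynamic model averaging for binary classification. *Biometrics* 68 (2012), 23–30.

[14] E. Moulines, P. Priouret and F. Roueff. On recursive estimation for time varying autoregressive processes. *Ann. Statist.* 33 (2005), 2610–2654.

[15] Y. Ollivier. Online natural gradient as a Kalman filter. *Electron. J. Stat.* 12 (2018), 2930–2961.
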